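# A Short Global Convergence Proof for a Class of Trust-Region Multilevel Algorithms for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel algorithms of Alexandrov and Dennis process the constraints of an optimization problem block by block and judge the resulting step by a merit function with nested penalty parameters. We give a short, self-contained proof of their main theorem: every such algorithm stops after finitely many iterations, for every positive tolerance. The number of blocks is arbitrary, and the substeps need only satisfy the original decrease and boundedness conditions. The hypotheses are those on which the original proof relies. The data are smooth and bounded, the reduced block Jacobians have uniformly full rank, and the subproblem radii are comparable, contract after a rejection, and are reset after an acceptance. The proof singles out the first level whose residual does not tend to zero and argues at that level. Examples show that the conditions on rank and radii cannot be dropped.

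**Key words.** Equality constrained optimization, multilevel algorithms, trust region, penalty parameter, global convergence

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction

This paper concerns the convergence of the MAESTRO class of Alexandrov and Dennis [3] for

$$\textbf{Problem EQC:}\qquad \text{minimize } f(x)\quad\text{subject to}\quad C(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, and $C:\mathbb R^n\to\mathbb R^m$ is split into blocks $C_1,\dots,C_M$. The main result of [3], Theorem 4.11, is finite termination with the nested merit function, called Variant I there. We reprove it under the smoothness, boundedness, rank, and radius conditions of Section 3. Where the printed statements of [3] differ from what its proofs use, we follow the proofs and say so.

Convergence for orthogonal substeps is due to Alexandrov [1], and general substeps were introduced in [2]. The only proof we know for the general class is the one in [3], which extends the one-block theory of El-Alem [6] and of Dennis, El-Alem, and Maciel [5]. It builds a hierarchy of feasibility thresholds and bounds the products of penalty parameters and radii through a tree of cases. It then treats the penalty parameters, the radii, step acceptance, feasibility, and optimality in turn. Nested null-space steps also occur in hierarchical least squares (e.g., Pfeiffer and Kheddar [9]), but with a different globalization.

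The present proof needs neither the thresholds nor the tree. Regard the objective as level $M+1$, suppose that the algorithm never stops, and let $\ell$ be the first level whose residual does not tend to zero. After four elementary lemmas about a single iteration, two steps remain.

- The penalty parameters preceding level $\ell$ are eventually constant. Otherwise a late increase would directly follow a rejected step that passes the acceptance test.
- The merit function, divided by the weight of level $\ell$, is then eventually monotone, whatever the other parameters do. It drops by a fixed amount infinitely often, which is impossible.

Several ingredients are borrowed. Lemma 2.1 is Powell's estimate [10]. Lemmas 4.1–4.4 contain versions of Lemmas 3.2, 3.5, and 4.1–4.3 of [3]. The first step above is close to an argument of Gomes, Maciel, and Martínez [8] for one block, in which short steps become acceptable as the weight of the objective vanishes. Dividing a merit function by its penalty parameter to make it monotone is a known device; see Byrd, Gilbert, and Nocedal [4]. Our contribution is the reduction to the single level $\ell$, together with the estimate $p_k\gtrsim\tau_k^2$ of Lemma 4.2, which lets the first $k$ blocks be treated as one. Everything we use is proved below.

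Section 2 recalls the Cauchy decrease estimate, and Section 3 states the algorithm. Section 4 contains the proof. Section 5 gives examples concerning the hypotheses and the second merit function of [3]. Section 6 concludes.

## 2. Sufficient predicted decrease

All norms are Euclidean. Let $\phi$ be a quadratic, to be reduced over the steps $s$ in the range of a matrix $P$ with $\|s\|\le\Delta$. Put $g=P^T\nabla\phi(0)$. The Cauchy step $s^{CP}$ minimizes $\phi$ over the nonnegative multiples of $-Pg$ of length at most $\Delta$. Given $\sigma>0$, a step $s$ satisfies the *fraction of Cauchy decrease* (FCD) condition if

$$\phi(0)-\phi(s)\ge\sigma\,[\phi(0)-\phi(s^{CP})].$$

**Lemma 2.1.** *Let $L\ge1$ bound $\|P\|$ and $\|\nabla^2\phi\|$. If $s$ satisfies FCD, then*

$$\phi(0)-\phi(s)\ge\frac{\sigma}{2L^3}\,\|g\|\min\{\|g\|,\Delta\}.$$

*Proof.* We may assume $g\ne0$. Let $h=L^{-3}\min\{\|g\|,\Delta\}$. The step $-hPg/\|g\|$ has length at most $Lh\le\Delta$, and it reduces $\phi$ by at least $h\|g\|-L^3h^2/2\ge h\|g\|/2$. ∎

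If the Cauchy step is instead defined through an orthonormal basis $Q$ of the range of $P$, the estimate holds with another constant, because $\|P^Tz\|\le L\|Q^Tz\|$.

## 3. The class of multilevel algorithms

### 3.1. Overview and notation

Iteration $i$ starts from a point $x=x_i$ with a radius $\delta=\delta_i$. We omit $i$ when discussing one iteration. The iteration computes substeps $s_1,\dots,s_{M+1}$ and sets

$$y_0=x,\qquad y_k=y_{k-1}+s_k,\qquad \hat s=s_1+\dots+s_{M+1}.$$

For $k\le M$, write $A_k=\nabla C_k(y_{k-1})^T$. The columns of $P_k$ are a basis of the common null space of $A_1,\dots,A_k$, and $P_0=I$.

Each level has a function $F_k$, a model $\phi_k$, and a residual $\chi_k$. For $k\le M$ they are

$$F_k=\|C_k\|^2,\qquad \phi_k(s)=\|C_k(y_{k-1})+A_ks\|^2,\qquad \chi_k=\|C_k(y_{k-1})\|.$$

At the last level, with a Hessian approximation $H$, they are

$$F_{M+1}=f,\qquad \phi_{M+1}(s)=f(y_M)+\nabla f(y_M)^Ts+\tfrac12s^THs,\qquad \chi_{M+1}=\|P_M^T\nabla f(y_M)\|.$$

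### 3.2. Assumptions

- **A1.** The points $y_0,\dots,y_{M+1}$ of all iterations lie in a convex set $\Omega$.
- **A2.** On $\Omega$, the functions $f,C,\nabla f,\nabla C$ are bounded, and $\nabla f,\nabla C$ are Lipschitz continuous.
- **A3.** The matrices $H$ and $P_k$ are uniformly bounded.
- **A4.** For some $\mu>0$, we have $\|P_{k-1}^TA_k^Tz\|\ge\mu\|z\|$ for all $z$, all $k\le M$, and all iterations.

A1–A3 follow from the assumptions in [3, §3.3]. A4 is the rank condition in the form in which [3] uses it, in its Lemma 3.3 and in the proof of its Theorem 3.4. Full rank of each unreduced block is not sufficient (Example 5.1).

### 3.3. The trial steps

Fix $\sigma,\Gamma>0$ and $\lambda\in(0,1]$. Subproblem $k$ has a radius $\Delta_k$ with

$$\lambda\delta\le\Delta_k\le\delta. \tag{3.1}$$

The substep $s_k$ may be any vector in the range of $P_{k-1}$ with $\|s_k\|\le\Delta_k$ that satisfies FCD for $\phi_k$ and, if $k\le M$, the bound $\|s_k\|\le\Gamma\chi_k$. In particular,

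$$A_js_k=0\qquad\text{for } j<k. \tag{3.2}$$

### 3.4. Measuring progress and updating the penalty parameters

Given parameters $\rho_1,\dots,\rho_M\ge1$, let $w_k=\rho_k\cdots\rho_M$ and $w_{M+1}=1$. The merit function is $\sum_{k=1}^{M+1}w_kF_k$. Define

$$d_k=F_k(x)-\phi_k(s_k),\qquad p_1=d_1,\qquad p_{k+1}=d_{k+1}+\rho_kp_k.$$

For $k\le M$, $p_k$ is the quantity $Cpred_k$ of [3]. The predicted and actual reductions are

$$pred=p_{M+1}=\sum_{k=1}^{M+1}w_kd_k,\qquad ared=\sum_{k=1}^{M+1}w_k\,[F_k(x)-F_k(x+\hat s)].$$

Fix $\beta>0$. For $k=1,\dots,M$ in turn, just before $p_{k+1}$ is formed, the following rule is applied:

$$\text{if}\quad d_{k+1}+\tfrac12\rho_kp_k<0,\quad\text{replace }\rho_k\text{ by }\ \beta-2d_{k+1}/p_k. \tag{3.3}$$

This is Algorithm 3.1 of [3], which builds on [6]. That algorithm skips the test when the preceding substeps vanish. This makes no difference, since then $p_k=0\le d_{k+1}$.

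Both reductions are computed entirely with the updated parameters. This is the convention of inequality (3.9) and Lemma 4.2 of [3], although its displays (3.5)–(3.6) show the old parameters in the first term.

### 3.5. The statement of the algorithm

Fix $\epsilon>0$, $\eta,\gamma_1\in(0,1)$, $\gamma_0>0$, and $0<\delta_{\min}\le\delta_0\le\delta_{\max}$.

**Algorithm 3.1.** Given $x_0$ and $\rho_1,\dots,\rho_M\ge1$, repeat for $i=0,1,\dots$:

1. Compute $s_1,\dots,s_M$. If $\chi_1+\dots+\chi_{M+1}\le\epsilon$, stop.
2. Compute $s_{M+1}$ and update the penalty parameters by (3.3).
3. If $ared/pred\ge\eta$, *accept*: set $x_{i+1}=x_i+\hat s$ and choose $\delta_{i+1}\in[\delta_{\min},\delta_{\max}]$.
4. Otherwise *reject*: set $x_{i+1}=x_i$ and use any rule that gives $\gamma_0\|\hat s\|\le\delta_{i+1}\le\gamma_1\delta_i$.

The reset to at least $\delta_{\min}$ is as in [3], which cites El Hallabi and Tapia [7] for it.

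The text of [3, §3.7] prescribes equal subproblem radii, which is the case $\lambda=1$, and the proofs there rely on this. Step 4 then allows both $\delta_{i+1}=\gamma_1\delta_i$ and $\delta_{i+1}=\gamma_1\max_k\|s_k\|$. The pseudocode of [3] instead sets $\Delta_k\leftarrow\gamma_1\|s_k\|$ for each $k$. With $\delta=\sum_k\Delta_k$, this rule is also covered as long as (3.1) holds; without (3.1) the theorem is false (Example 5.2). We exclude the value $\gamma_1=1$, since it would let a rejected step be repeated forever.

## 4. Global convergence analysis

Assumptions A1–A4 are in force throughout. We write $u\lesssim v$, or $v\gtrsim u$, if $u\le Kv$ for a positive constant $K$ independent of the iteration. The letters $\kappa$ and $K$ denote such constants, which may depend on $\epsilon$. Lemmas 4.1–4.4 concern one iteration at which the algorithm does not stop, and their constants do not depend on the penalty parameters.

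Put $a_0=\tau_0=0$ and

$$a_k=\sum_{j=1}^k\|C_j(x)\|,\quad \tau_k=\min\{a_k,\delta\}\quad(k\le M),\qquad t_k=\min\{\chi_k,\delta\}\quad(k\le M+1).$$

The number $a_k$ depends only on $x$, so a rejection leaves it unchanged. All of $a_k$, $\chi_k$, and $\delta$ are bounded above.

The reduced gradient of $\phi_k$ has norm at least $2\mu\chi_k$ for $k\le M$, by A4, and norm $\chi_{M+1}$ for $k=M+1$. Lemma 2.1 and the requirements of §3.3 therefore give

$$\phi_k(0)-\phi_k(s_k)\gtrsim\chi_kt_k\quad(k\le M+1),\qquad \|s_k\|\lesssim t_k\quad(k\le M). \tag{4.1}$$

### 4.1. The effect of earlier substeps

The first lemma bounds the harm that earlier substeps can do to level $k$.

**Lemma 4.1.** *For $1\le k\le M$,*

$$\|y_k-x\|\lesssim\tau_k,\qquad \bigl|\chi_k-\|C_k(x)\|\bigr|\lesssim\tau_{k-1},\qquad \chi_k\lesssim a_k, \tag{4.2}$$

$$d_k\ge\chi_k(\kappa t_k-K\tau_{k-1}). \tag{4.3}$$

*If $a_M$ is below a certain positive constant, then $\chi_{M+1}\ge\epsilon/2$ and (4.3) also holds for $k=M+1$.*

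*Proof.* Suppose $\|y_{k-1}-x\|\lesssim\tau_{k-1}$, which is trivial for $k=1$. Since $C_k$ is Lipschitz, the second bound in (4.2) follows, and it implies the third. Hence $\|s_k\|\lesssim t_k\lesssim\tau_k$, which gives the first bound and completes the induction.

Next,

$$d_k=[F_k(x)-F_k(y_{k-1})]+[\phi_k(0)-\phi_k(s_k)].$$

By (4.1), it suffices to bound the first bracket below by $-K\chi_k\tau_{k-1}$. For $k\le M$, this follows from (4.2) and

$$\|C_k(x)\|^2-\chi_k^2\ge2\chi_k\bigl(\|C_k(x)\|-\chi_k\bigr).$$

If $a_M$ is small enough, then $\chi_1+\dots+\chi_M\le\epsilon/2$ by (4.2). The stopping test has failed, so $\chi_{M+1}\ge\epsilon/2$. Thus $|f(x)-f(y_M)|\lesssim\tau_M\lesssim\chi_{M+1}\tau_M$. ∎

### 4.2. The behavior of the model

We bound $p_k$ from below at every step and from above at rejected steps.

**Lemma 4.2.** *Rule (3.3) is well defined, and each change increases $\rho_k$ by at least $\beta$. Moreover, $pred>0$ and*

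$$p_k\gtrsim\tau_k^2\qquad(k\le M), \tag{4.4}$$

$$p_k\ge d_k,\qquad pred\ge2^{-M}w_kp_k\ge0\qquad(k\le M+1). \tag{4.5}$$

*Proof.* Since $t_1=\tau_1$, (4.3) gives (4.4) for $k=1$. Assume (4.4) for some $k\le M$. If $p_k=0$, then $\tau_k=0$ and $y_k=x$, so $d_{k+1}\ge0$ and $\rho_k$ is unchanged. A change thus requires $p_k>0$, and then the old value is less than $-2d_{k+1}/p_k$. This proves the claims about (3.3) at level $k$. Whether or not $\rho_k$ changes,

$$p_{k+1}\ge\max\{d_{k+1},\tfrac12\rho_kp_k\}. \tag{4.6}$$

Let $k<M$. By (4.2), $a_{k+1}\lesssim\chi_{k+1}+a_k$, and so $\tau_{k+1}\lesssim t_{k+1}+\tau_k$. Take $\kappa,K$ from (4.3). If $\kappa t_{k+1}\ge2K\tau_k$, then

$$p_{k+1}\ge d_{k+1}\ge\tfrac12\kappa t_{k+1}^2\gtrsim\tau_{k+1}^2.$$

Otherwise $\tau_{k+1}\lesssim\tau_k$, and $p_{k+1}\ge p_k/2\gtrsim\tau_{k+1}^2$. This proves (4.4) by induction, and repeated use of (4.6) gives (4.5).

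Finally, if $a_M>0$, then $pred\ge p_M/2>0$. If $a_M=0$, then $pred\ge d_{M+1}>0$ by Lemma 4.1. ∎

**Lemma 4.3.** *Set $\rho_{M+1}=1$ and $a_{M+1}=a_M$. If the step is rejected, then for $1\le k\le M+1$,*

$$p_k\lesssim\rho_1\cdots\rho_{k-1}\Bigl(a_k+\delta^2+\frac1{\rho_k}\Bigr)\delta^2. \tag{4.7}$$

*Proof.* Let $e_j=F_j(x+\hat s)-\phi_j(s_j)$. For $j\le M$, Taylor's theorem at $y_{j-1}$ and (3.2) give

$$C_j(x+\hat s)=C_j(y_{j-1})+A_js_j+r_j,\qquad\|r_j\|\lesssim\delta^2.$$

Since $\phi_j(s_j)\le\chi_j^2$, it follows that

$$e_j\le2\chi_j\|r_j\|+\|r_j\|^2\lesssim(a_j+\delta^2)\delta^2\lesssim\delta^2.$$

Taylor's theorem at $y_M$ gives $e_{M+1}\lesssim\delta^2$ as well. By (4.5) and the rejection,

$$(1-\eta)2^{-M}p_k\le\frac{pred-ared}{w_k}=\sum_{j=1}^{M+1}\frac{w_j}{w_k}e_j.$$

For $j\le\min\{k,M\}$, use $w_j/w_k\le\rho_1\cdots\rho_{k-1}$ and $e_j\lesssim(a_k+\delta^2)\delta^2$. For the other $j$, use $w_j/w_k\le1/\rho_k$ and $e_j\lesssim\delta^2$. ∎

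### 4.3. The trust-region radius after a rejection

The next lemma is trivial for the rule $\delta_{i+1}=\gamma_1\delta_i$. It is needed only for rules based on the length of the step.

**Lemma 4.4.** *There is a constant $\gamma>0$ such that $\delta_{i+1}\ge\gamma\delta_i$ after every rejection.*

*Proof.* It suffices to show $\delta\lesssim\|\hat s\|$. For $k\le M$, we have $\phi_k(0)-\phi_k(s_k)\le2\chi_k\|A_ks_k\|$. Hence (4.1) and (3.2) give

$$\|s_k\|\lesssim t_k\lesssim\|A_ks_k\|=\Bigl\|A_k\Bigl(\hat s-\sum_{j<k}s_j\Bigr)\Bigr\|\lesssim\|\hat s\|+\sum_{j<k}\|s_j\|.$$

So $\|s_k\|\lesssim\|\hat s\|$, by induction for $k\le M$ and by subtraction for $k=M+1$. Some level has $\chi_k>\epsilon/(M+1)$. For that level, since the models have bounded gradients and Hessians,

$$\delta\lesssim\chi_kt_k\lesssim\phi_k(0)-\phi_k(s_k)\lesssim\|s_k\|\lesssim\|\hat s\|.\qquad∎$$

### 4.4. The behavior of the penalty parameters

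From now on, $\rho_k^i$ and $w_k^i$ denote the values after the update in iteration $i$. Constants may depend on bounds for those penalty parameters already known to be bounded.

**Lemma 4.5.** *Suppose that the algorithm never stops and that $a_{\ell-1}(x_i)\to0$ for some $\ell\in\{1,\dots,M+1\}$. Then $\rho_1,\dots,\rho_{\ell-1}$ are eventually constant.*

*Proof.* Otherwise let $k<\ell$ be the first index for which $\rho_k$ changes infinitely often. Then $\rho_1,\dots,\rho_{k-1}$ are bounded, $\rho_k^i\to\infty$, and $a_k(x_i)\to0$. In particular, (4.3) holds at level $k+1$ for large $i$, even if $k=M$.

Consider a late iteration $i$ at which $\rho_k$ changes. By (3.3) and (4.3),

$$0<\tfrac12(\rho_k^i-\beta)p_k=-d_{k+1}\le\chi_{k+1}(K\tau_k-\kappa t_{k+1}).$$

Positivity of the right side gives $\tau_k>0$ and $t_{k+1}\lesssim\tau_k$. Inserting (4.4) on the left then gives

$$t_{k+1}\lesssim\tau_k\lesssim\frac{\chi_{k+1}}{\rho_k^i-\beta}.$$

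For large $i$ this forces $t_{k+1}<\chi_{k+1}$, so that $t_{k+1}=\delta_i$. Therefore $\delta_i\lesssim\tau_k\le a_k(x_i)\to0$ along these iterations.

Once $\delta_i<\delta_{\min}$, iteration $i-1$ must have been a rejection. Hence $x_{i-1}=x_i$, and Lemma 4.4 gives $\delta_{i-1}\lesssim a_k(x_{i-1})$. At iteration $i-1$ we thus have $\tau_k\gtrsim\delta_{i-1}$. Comparing (4.4) with (4.7) at that iteration, and dividing by $\delta_{i-1}^2$, we obtain

$$1\lesssim a_k(x_{i-1})+\delta_{i-1}^2+\frac1{\rho_k^{i-1}}.$$

All three terms on the right tend to zero, a contradiction. ∎

### 4.5. Global convergence

**Theorem 4.6.** *Under A1–A4, for every $\epsilon>0$, Algorithm 3.1 stops after finitely many iterations with*

$$\|P_M^T\nabla f(y_M)\|+\sum_{k=1}^M\|C_k(y_{k-1})\|\le\epsilon.$$

*Proof.* By Lemmas 4.2 and 4.4, the updates are well defined and the radii stay positive. Suppose that the algorithm never stops. Let $\ell$ be the largest index in $\{1,\dots,M+1\}$ with $a_{\ell-1}(x_i)\to0$; it exists because $a_0=0$. By Lemma 4.5, $\rho_1,\dots,\rho_{\ell-1}$ are eventually constant. We show that the sum of $p_\ell$ over the accepted steps is both finite and infinite.

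*The sum is finite.* Adding a constant to $f$ does not affect the algorithm, so assume $f\ge0$ on $\Omega$. Put

$$\Psi_i=\sum_{j=1}^{M+1}\frac{w_j^i}{w_\ell^i}F_j(x_i)\ge0.$$

For $j\le\ell$, the coefficient of $F_j$ is eventually constant. For $j>\ell$, it equals $1/(\rho_\ell^i\cdots\rho_{j-1}^i)$, which is nonincreasing in $i$. So for large $i$, a rejection gives $\Psi_{i+1}\le\Psi_i$, and by (4.5) an acceptance gives

$$\Psi_{i+1}\le\Psi_i-ared/w_\ell^i\le\Psi_i-\eta2^{-M}p_\ell.$$

Since $p_\ell\ge0$, the sum is finite.

*The sum is infinite.* Divide the iterations into *stages* by cutting after each accepted step. Within a stage $x$ is fixed, and the first radius is at least $\delta_{\min}$.

There are $\theta>0$ and an infinite set $I$ of iterations such that, throughout every stage that meets $I$, we have $\chi_\ell\ge\theta$ and (4.3) holds at level $\ell$. If $\ell=M+1$, this is the last statement of Lemma 4.1, with $I$ consisting of all large $i$. If $\ell\le M$, the maximality of $\ell$ gives a $\theta>0$ with $\|C_\ell(x_i)\|\ge2\theta$ infinitely often. By (4.2) and $a_{\ell-1}(x_i)\to0$, the sufficiently large such $i$ form a suitable set.

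By (4.5), (4.3), and (4.7), there are constants $b,B>0$ such that in these stages

$$p_\ell\ge b\delta-Ba_{\ell-1}\quad\text{at every step},\qquad p_\ell\le B\delta^2\quad\text{at every rejected step}.$$

Let $\delta_*=\min\{\delta_{\min},\gamma b/(2B)\}$. After removing finitely many elements of $I$, we have $Ba_{\ell-1}\le b\delta_*/2$ in every stage that meets $I$.

Such a stage begins with $\delta\ge\delta_*$. Any of its steps with $\delta\ge\delta_*$ has $p_\ell\ge b\delta/2$. If this step is rejected, then $\delta\ge b/(2B)$, so the next radius is again at least $\delta_*$ by Lemma 4.4. Thus all radii of the stage are at least $\delta_*$.

Each rejection multiplies the radius by at most $\gamma_1<1$. The stage is therefore finite, and it ends in an accepted step with $p_\ell\ge b\delta_*/2$. Since $I$ is infinite, there are infinitely many such stages. The sum is infinite, a contradiction. ∎

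This is Theorem 4.11 of [3]. It includes Theorem 4.9 there, since it excludes an infinite sequence of rejections. It also shows that the nontermination hypothesis of Theorem 4.10 there is never met.

**Corollary 4.7.** *Assume A1–A4 and run Algorithm 3.1 with $\epsilon=0$. Either it stops, or along a subsequence of iterations*

$$P_M^T\nabla f(y_M)\to0,\qquad y_M-x_i\to0,\qquad C(x_i)\to0.$$

*Proof.* If the algorithm does not stop, the numbers $\chi_1+\dots+\chi_{M+1}$ are all positive. Their infimum is zero, since otherwise a smaller positive tolerance would contradict Theorem 4.6. So they tend to zero along a subsequence. Now use $\|s_k\|\le\Gamma\chi_k$ for $k\le M$ and the Lipschitz continuity of $C$. ∎

## 5. The hypotheses and Variant II

The first two examples show why we made A4 and (3.1) explicit.

**Example 5.1 (rank).** Let $C_1(u,v)=u$ and $C_2(u,v)=u-1$. Each block has a constant Jacobian of full rank, but A4 fails. Since $\|s_1\|\le\Gamma\chi_1$, the triangle inequality gives $1\le(1+\Gamma)\chi_1+\chi_2$. The stopping test cannot be met for small $\epsilon$.

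**Example 5.2 (radii).** Let $M=1$, $f(u,v)=uv+v^2$, $C(u,v)=u-1$, $x_0=0$, $H=0$, and $\rho_1=1$. Start with $\Delta_1=\Delta_2=1$, and set $\Delta_k\leftarrow\|s_k\|/2$ after a rejection. Take $s_1=(\alpha,0)$ with $\alpha=\Delta_1/4$, and $s_2=(0,-\Delta_2)$. These substeps satisfy FCD and the boundedness condition with $\sigma=1/4$ and $\Gamma=1$.

After $i$ rejections, $\Delta_1=8^{-i}$ and $\Delta_2=2^{-i}$, so $\alpha\le\Delta_2^2/4$. Both $d_1=2\alpha-\alpha^2$ and $d_2=\alpha\Delta_2$ are positive. Hence $\rho_1$ stays equal to $1$ and $pred>0$, while

$$ared=\alpha\Delta_2-\Delta_2^2+2\alpha-\alpha^2\le3\alpha-\Delta_2^2<0.$$

Every step is rejected and $\chi_1=1$ forever, although A1–A4 hold.

Section 5 of [3] also sketches a convergence claim, separate from the main theorem, for a Variant II. Its merit function is $f+\rho\|C\|^2$, and its predicted reduction is

$$d_{M+1}+\rho\sum_{k=1}^M[\phi_k(0)-\phi_k(s_k)].$$

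With this definition the claim does not hold.

**Example 5.3 (Variant II).** In variables $(u,v,z)$, let $f=0$, $H=0$, $C_1=u-1$, $C_2=3u+v+1$, and $x_0=0$. For any common radius $\delta\le1$, the substeps $s_1=(\delta,0,0)$, $s_2=(0,-\delta,0)$, and $s_3=0$ solve their subproblems exactly. The predicted reduction is positive, but $\|C\|^2$ rises from $2$ to $2+2\delta+5\delta^2$. Every step is rejected, whatever the value of $\rho>0$.

## 6. Concluding remarks

We have proved finite termination of the multilevel class with the nested merit function, under A1–A4 and the radius rules of Section 3. The interaction of the blocks is captured by two bounds on the same quantity: the lower bound (4.4), valid at every step, and the upper bound (4.7), valid at rejected steps. Comparing them at one rejected step controls the penalty parameters before level $\ell$, and the remaining parameters never need to be bounded. Like the theorem of [3], the result is qualitative and gives no bound on the number of iterations in terms of $\epsilon$.

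## References

[1] N. Alexandrov, *Multilevel Algorithms for Nonlinear Equations and Equality Constrained Optimization*, PhD thesis, Rice University, 1993.

[2] N. Alexandrov and J. E. Dennis, Jr., *Multilevel algorithms for nonlinear optimization*, in Optimal Design and Control, J. Borggaard et al., eds., Birkhäuser, 1994, pp. 1–22.

[3] N. M. Alexandrov and J. E. Dennis, Jr., *A class of general trust-region multilevel algorithms for nonlinear constrained optimization: global convergence analysis*, Technical Report CRPC-TR99786-S, Rice University, 1999.

[4] R. H. Byrd, J. C. Gilbert, and J. Nocedal, *A trust region method based on interior point techniques for nonlinear programming*, Math. Programming, 89 (2000), pp. 149–185.

[5] J. E. Dennis, Jr., M. El-Alem, and M. C. Maciel, *A global convergence theory for general trust-region-based algorithms for equality constrained optimization*, SIAM J. Optim., 7 (1997), pp. 177–207.

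[6] M. El-Alem, *A global convergence theory for the Celis–Dennis–Tapia trust-region algorithm for constrained optimization*, SIAM J. Numer. Anal., 28 (1991), pp. 266–290.

[7] M. El Hallabi and R. A. Tapia, *A global convergence theory for arbitrary norm trust region methods for nonlinear equations*, Technical Report TR87-25, Rice University, 1987.

[8] F. A. M. Gomes, M. C. Maciel, and J. M. Martínez, *Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters*, Math. Programming, 84 (1999), pp. 161–200.

[9] K. Pfeiffer and A. Kheddar, *Sequential hierarchical least-squares programming for prioritized non-linear optimal control*, arXiv:2302.11891, 2023.

[10] M. J. D. Powell, *Convergence properties of a class of minimization algorithms*, in Nonlinear Programming 2, O. L. Mangasarian, R. R. Meyer, and S. M. Robinson, eds., Academic Press, 1975.
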